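# A sharp threshold between synchronous and low-rate dynamics in dense random networks of strongly inhibitory integrate-and-fire oscillators

Claude

*Autonomous unpublished manuscript*

**Abstract.** Pulse-coupled oscillators with delayed inhibition can support both stable synchrony and desynchronized firing at a low rate. We ask which of the two is reached from random initial phases. For concave potentials of unbounded slope and strong, normalized inhibition, every rooted network of $N$ oscillators with effective in-degree at least $C\log N$ synchronizes with high probability. For integrate-and-fire oscillators on large random networks with fixed connection probability and total inhibition $N^\beta$, $1/3<\beta<1$, the probability of synchronization rises from zero to one at a delay of order $(\log N/N)^{1/3}$. For $\beta>2/3$ the transition is sharp, and we find its exact location. Just below it, the finite network fires at a low rate forever. For suitably short delays and strong coupling, we also obtain the critical size of a random perturbation that destroys synchrony and, up to a constant factor, of a randomly chosen group whose stimulation restores it.

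---

Networks of interacting dynamical units are often multistable, so the stability of a collective state says little about whether it will be observed. That depends on the size of its basin of attraction [1], a global property which linearization does not reach.

Pulse-coupled oscillators [2] with delayed inhibition are a basic example. Timme, Wolf, and Geisel [3] showed that their synchronous state is stable for every connectivity. In simulations of strongly coupled random networks they also found an irregular balanced state [4, 5] at the same parameters. They observed that the basin of synchrony grows with the delay, and that large random perturbations destroy synchrony whereas small ones do not. Stability theory [3, 6, 7] controls perturbations smaller than the delay, which make up an exponentially small fraction of all initial phases. It leaves open which state a large network selects and what it takes to switch it.

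This Letter addresses both questions. We first consider general networks and show that, for strong inhibition, concave potentials of unbounded slope, and in-degrees at least logarithmic in $N$, the basin of synchrony contains nearly all initial phases. The only further requirement on the topology is that some oscillator can reach all others.

We then turn to the random integrate-and-fire networks of [3], with fixed connection probability and with delay and coupling that scale as powers of $N$. Here the fate of the network is decided by the number of spikes in its first volley. Above a critical number it synchronizes. Below that number it stays in a low-rate state for infinite time. We find the critical number up to a constant factor in a wide range of couplings, and exactly in the strong-coupling part of this range.

We use the model of [3]. Oscillator $i\in\{1,\dots,N\}$ has a phase $\phi_i\in(-\infty,T]$ that grows at unit speed, and a potential $V_i=U(\phi_i)$. The function $U$ is $C^2$, with $U'>0$, $U''<0$, $U(0)=0$ and $U(T)=1$. When $\phi_j$ reaches $T$, oscillator $j$ fires a spike and is reset to zero. After a delay $\tau\in(0,T/2]$ its pulse lowers each $V_i$ by $\varepsilon P_{ij}$. Here $\varepsilon>0$ is the total inhibition, and $P$ is a stochastic matrix with zero diagonal. If firing and reception coincide, firing comes first. Trajectories are right-continuous.

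The network is *rooted* if some oscillator reaches all others along directed paths. Its effective in-degree is $K=1/\max P_{ij}$. This is the smallest in-degree when each oscillator weights its inputs equally.

The *due time* $\theta_i=t+T-\phi_i(t)$ is the time at which $i$ would fire without further input. Input only postpones it, and spikes of one oscillator are at least $T$ apart. A time is *quiet* if no pulse is in transit. We start at the quiet time $0$, with due times $t_i$ that are independent and uniform on $[0,w]$. The choice $w=T$ gives uniformly random phases, and $w<T$ gives a random perturbation of synchrony of size $w$. The network *synchronizes* if eventually all oscillators fire once per cycle and the spread of their firing times tends to zero.

We begin with a nonlinear form of the local stability result. The argument follows [3, 6, 7].

**Lemma 1.** *If at a quiet time the due times differ by less than $\tau$, a rooted network synchronizes.*

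*Proof.* Every oscillator fires at its due time. Since $2\tau\le T$, it receives all resulting pulses before it fires again. A pulse of strength $e$ received at time $u$ changes a due time $\theta$ to $u+T-h(u+T-\theta)$, where $h(\phi)=U^{-1}(U(\phi)-e)$. The derivatives of this expression in $\theta$ and $u$ are $h'$ and $1-h'$. Both are bounded away from zero, because $U''<0$ and the phases stay in a compact interval.

Shift time so that $\min\theta_i=0$, and integrate along the ray $\lambda\theta$, $0<\lambda\le1$, on which the order of arrivals is constant. By normalization, the new due times coincide at $\lambda=0$. Hence they equal $\mathcal A\theta$ plus a common constant. Here $\mathcal A$ is stochastic, and $\mathcal A_{ij}\ge c>0$ whenever $j=i$ or $P_{ij}>0$, with $c$ independent of $\theta$. The spread does not grow, so the step can be repeated. In a product of $N$ such matrices the column of a root is at least $c^N$. The spread therefore shrinks by a factor $1-c^N$ every $N$ cycles. ∎

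Strong inhibition carries random phases into this small basin in a single step.

**Theorem 1.** *Let the network be rooted and let $w=T$.*

*(a) Suppose that $U'(\phi)\to\infty$ as $\phi\to-\infty$ and that $\varepsilon\ge\varepsilon_0(U,\tau)$. Then the network synchronizes with probability at least $1-CNe^{-cK}$, where $c,C>0$ depend only on $U,\tau,\varepsilon$.*

*(b) Let $U(\phi)=I(1-e^{-\phi})$, $I>1$, be the integrate-and-fire potential. If $\varepsilon\ge C\tau^{-2}$, the probability is at least $1-CN\tau^{-1}e^{-cK\tau^3}$, where $c,C>0$ depend only on $I$.*

*Proof.* Rescale time so that $T=1$. Between events $\dot V=F(V)$, where $F=U'\circ U^{-1}$ is decreasing. Choose $v<0$ and $0<\eta\le\tau/4$ such that
$$\varepsilon\ge2F(2v),\quad \varepsilon\tau\ge2+4|v|,\quad 3\varepsilon\eta\le|v|,\quad 3+8\varepsilon\eta<\tau F(v).\tag{1}$$
In case (a), take $v$ with $\tau F(v)>4$, then $\varepsilon$ large, then $\eta$ small. In case (b), $F$ is proportional to $I-V$, and we take $|v|=c_1\varepsilon\tau$ and $\eta=c_2\tau^2$ with $c_2\ll c_1\ll1$.

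Put $G_i(u)=\sum_jP_{ij}\mathbf 1\{t_j\le u\}$. For $u\le2\tau$ its variance is at most $2\tau/K$, and its terms are at most $1/K$. Apply Bernstein's inequality on a grid of mesh at most $\eta/2$. It shows that $|G_i(u)-u|\le\eta$ for all $i$ and all $u\in[0,2\tau]$, except with probability $CN(\tau/\eta)e^{-cK\eta^2/\tau}$. We show that this event implies synchronization.

For $u\le\tau$, the inhibition received by $i$ up to time $\tau+u$ is $\varepsilon G_i(u)$. If $i$ fires at $\tau+u$, then it had neither a reset nor a negative potential in $[\tau,\tau+u)$. Hence $\varepsilon(u-\eta)\le F(0)u\le\varepsilon u/2$. So there is no spike in $(\tau+2\eta,2\tau]$.

Above the level $2v$ the drift is at most $\varepsilon/2$. If $V_i$ stays above this level on $[\tau,2\tau]$, then $V_i(2\tau)\le1-\varepsilon\tau/2+\varepsilon\eta\le2v+\varepsilon\eta$. Otherwise, starting from the last time at which $V_i\le2v$, we get $V_i(2\tau)\le2v+2\varepsilon\eta$. In both cases $V_i\le2v+3\varepsilon\eta\le v$ on $[2\tau,t']$, where $t'=2\tau+2\eta$. In particular $t'$ is quiet.

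On $[2\tau,t']$ the cumulative inhibition of $i$ lies between $\varepsilon G_i(\tau)$ and $\varepsilon G_i(\tau+2\eta)$. The cumulative inhibitions of two oscillators thus differ by at most $4\varepsilon\eta$ up to time $t'$. The difference $\Delta=V_i-V_k$ satisfies $|\Delta(\tau-)|\le1$ and $d\Delta=-f(t)\Delta\,dt+d\mathcal M$, with $f\ge0$. Here $\mathcal M$ collects the pulses and resets from time $\tau$ on, so $|\mathcal M|\le4\varepsilon\eta+1$. Variation of constants and summation by parts give $|\Delta(t')|\le1+2\sup|\mathcal M|\le3+8\varepsilon\eta$. The phases at $t'$ therefore differ by at most $(3+8\varepsilon\eta)/F(v)<\tau$, and Lemma 1 applies. ∎

For strongly coupled integrate-and-fire oscillators, the condition $K\tau^3\ge C\log N$ is thus sufficient on every rooted network. Random networks will show that it cannot be improved beyond the constant.

From now on $U(\phi)=I(1-e^{-\phi})$, so that $e^T=R:=I/(I-1)$. The connections $a_{ij}$, $i\ne j$, are independent Bernoulli variables of mean $p$. We set $a_{ii}=0$ and $P_{ij}=a_{ij}/k_i$, where $k_i=\sum_ja_{ij}$. We fix $I>1$ and $p\in(0,1)$, and let $N\to\infty$ with
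$$\tau=N^{-\alpha+o(1)},\quad\varepsilon=N^{\beta+o(1)},\qquad 0<\alpha<\tfrac12,\quad\max(\alpha,1-2\alpha)<\beta<1.\tag{2}$$
Single pulses are then weak, while their sum is strong. We write "whp" for a probability, over graph and initial phases, that tends to one.

For $\tau\le w\le T$ put
$$m=\frac{N\tau}{w},\qquad\kappa=\tau\sqrt{\frac{p\,m}{2(1-p)\log N}}.\tag{3}$$
Thus $m$ is the expected number of spikes up to time $\tau$. Let $s_j(t)=\sum e^{u-t}$, summed over the spikes $u\le t$ of $j$, so that $0\le s_j\le I$. Put $A(t)=\sum_js_j(t)$. Then $A/N$ is the population rate, filtered with the membrane time constant.

**Theorem 2.** *Assume (2) and $\tau\le w\le T$. Put $\chi=2\min(\alpha,2\alpha+\beta-1)$ and $\kappa_-=1-\sqrt{1-\chi}$. There is a finite $\kappa_+=\kappa_+(\alpha,\beta,p,I)$ such that the following holds.*

*(a) If $\liminf\kappa>\kappa_+$, the network synchronizes whp.*

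*(b) If $\limsup\kappa<\kappa_-$, whp it never synchronizes. Moreover, for each fixed $\eta>0$, whp*
$$(1-\eta)\,\frac{I-1}{\varepsilon}\le\frac{A(t)}N\le\frac{N^\eta}{\varepsilon}\qquad\text{for all }t\ge\log^3N.\tag{4}$$

*(c) If $\beta>1-\alpha$, one can take $\kappa_+=\kappa_-=1-\sqrt{1-2\alpha}$.*

At the rate $(I-1)/\varepsilon$, the mean inhibition balances the external drive at threshold. By (4), the rate stays within a factor $N^{o(1)}$ of this value forever.

For uniformly random phases and $2/3<\beta<1$, the theorem gives the critical delay
$$\tau_c=\left[\frac{2T(1-p)}{p}\Big(1-\frac1{\sqrt3}\Big)^2\,\frac{\log N}{N}\right]^{1/3}.\tag{5}$$
At $\tau=\lambda\tau_c$, the probability of synchronization tends to one for fixed $\lambda>1$ and to zero for fixed $\lambda<1$. For $1/3<\beta\le2/3$, which includes pulses of size $N^{-1/2}$, the same holds for sufficiently large and sufficiently small fixed $\lambda$.

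For shorter delays, $1/3<\alpha<1/2$, and for $\beta>1-\alpha$, a random perturbation of synchrony has the critical size
$$w_c=\frac{pN\tau^3}{2(1-p)(1-\sqrt{1-2\alpha})^2\log N}.$$
This tends to zero, but exceeds the range $\tau$ of the local theory by a power of $N$.

The following picture guides the proof. A volley of $m$ spikes scatters the next firing times by about $m^{-1/2}$. The earliest oscillators fire, and their inhibition stops all others a time $\tau$ later. A volley much larger than $\tau^{-2}$ therefore produces a still larger one, and a much smaller volley does not. Part (c) locates the point at which the *second* volley has size $\tau^{-2}$. The main difficulty is (b), because the same connections are reused forever.

Put $x_i=(I-V_i)/(I-1)$, $g=\varepsilon/(I-1)$ and $J=g/(pN)$. Oscillator $i$ fires when $x_i$ decays to $1$. Its due time is $t+\log x_i(t)$, and
$$x_i(t)=e^{t_i-t}+(R-1)s_i(t)+\frac g{k_i}\sum_ja_{ij}s_j(t-\tau).\tag{6}$$
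By (2) there is $\mu>0$ such that, for large $N$,
$$N^{\mu-1/2}\le\tau\le N^{-\mu},\qquad N^\mu\tau^2\le J\le N^{-\mu},\qquad g\tau\ge N^\mu.\tag{7}$$
In particular $Jm\ge cN^\mu$. If $\beta>1-\alpha$, we may also assume $J\ge N^\mu\tau$. Whp the graph is strongly connected and all its row and column sums are $pN(1+o(\tau))$.

Below, $c$ and $C$ are positive constants independent of $N$. Besides the inequalities of Chernoff, Hoeffding and Bernstein, we use the de Moivre–Laplace estimate. For a binomial variable $B$ with parameter $p$ and standard deviation $\sigma\ge N^c$, it states that $\mathbb P(B=k)=\sigma^{-1}e^{-z^2/2+O(1)}$ when $z=(k-\mathbb EB)/\sigma=O(\sqrt{\log N})$.

The spike times depend on the graph. During a bounded number of volleys, the inputs nevertheless concentrate as if they did not.

**Lemma 2.** *Fix $d_0$. Whp, for every $t\le\log^2N$ such that the spikes up to $t$ occupy at most $d_0$ of the bins $(k\tau,(k+1)\tau]$, and for every $i$,*
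$$\sum_ja_{ij}s_j(t)=pA(t)+O\big(\sqrt{A(t)\log N}\big).$$

*Proof.* Condition on the initial phases and on all rows of the graph except row $i$. This row affects the other oscillators only through the spikes of $i$. There are $N^{O(1)}$ ways to choose the occupied bins and those among them in which $i$ fires. Fix one choice, and let $z\in\mathbb R^d$, $d\le d_0$, list the exponentials of the spike times of $i$.

We split the possible $z$ into $N^{O(1)}$ classes. On each class it will be fixed who fires in which bin, and the exponentials of all spike times will be affine in $z$. Suppose this has been done up to some bin. Only pulses from earlier bins arrive during the next occupied bin. By (6), $e^tx_j(t)$ is constant between events, and $j$ fires when $e^t$ reaches this constant. Once the order of arrivals is fixed, the successive constants are affine in $z$. Whether and when $j$ fires is decided by comparing them with the exponentials of the arrival times and of the ends of the bin. The outcome thus depends on the signs of $N^{O(1)}$ affine functions. Since $q$ affine functions on $\mathbb R^d$ have at most $(2q+1)^d$ sign patterns, each bin multiplies the number of classes by $N^{O(1)}$.

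Refine the classes by the order of all spikes, and choose which spikes occur by time $t$. The vector $(s_j(t))_{j\ne i}$ then lies in one of $N^{O(1)}$ subspaces of dimension at most $d_0+1$, none of which depends on row $i$. Apply Hoeffding's inequality to an orthonormal basis of each subspace. With probability at least $1-N^{-2}$, we get $|\sum_{j\ne i}(a_{ij}-p)s_j|\le C\sqrt{\log N}\,\|s\|_2$ on all of them. Finally, $s_i^2\le\|s\|_2^2\le IA$. ∎

*Proof of Theorem 2(a).* We follow at most $\lceil2/\mu\rceil+1$ volleys. Each will occupy at most three bins, so Lemma 2 applies throughout. Let $t$ be a quiet time with $t=0$ or $A(t)\ge cm$. Put $X=ge^{t+\tau}A(t)/N$ and $y_i=(R-1)e^ts_i(t)$. For $\kappa_+$ large, Lemma 2 gives
$$e^{\theta_i}=e^{t_i}+y_i+X(1+\delta_i),\qquad|\delta_i|\le\tau/100.\tag{8}$$
All due times are at least $u=\log(1+X)-\tau/50$. Let $G$ be the set of $i$ for which both $e^{t_i}-1$ and $y_i$ are at most $\tau(1+X)/10$. These oscillators are due by $u+\tau/4$, so they fire before any new pulse arrives.

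By Chernoff's inequality at dyadic scales, whp the first condition holds for at least $c\min(N,m(1+X))$ oscillators, for all $X\ge0$ simultaneously. We have $\sum y_i\le(R-1)NX/g$, and each nonzero $y_i$ is at least $R-1$. So the second condition fails for at most $\min(NX/g,\,CN/(g\tau))$ oscillators. Since $g\tau\to\infty$,
$$|G|\ge c\min(N,m(1+X)).$$

Lemma 2 at time $u+\tau/4$ now gives $x_i\ge cJm\to\infty$ on $[u+5\tau/4,u+3\tau]$, for every $i$. The volley is therefore confined to $[u,u+5\tau/4]$, and $t'=u+3\tau$ is quiet with $A(t')\ge c|G|$. The new value $X'$ satisfies
$$cg(1+X)|G|/N\le X'\le Cg(1+X).$$
Each step thus takes time $O(\log N)$ and multiplies $1+X$ by at least $cg\tau\ge N^{\mu/2}$.

After at most $\lceil2/\mu\rceil$ steps we have $m(1+X)\ge N$. The next step gives $X'\ge cg(1+X)$, whereas $e^{t_i}+y_i'\le C(1+X)$. By (8) the due times then differ by at most $C/g+\tau/20<\tau$, and Lemma 1 applies. ∎

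For the other parts we need a precise description of the first volley. Let $S=\{j:t_j\le\tau\}$, and define $r_j(t)$ like $s_j(t)$, but counting only spikes after time $\tau$. Put
$$B_i=\sum_{j\in S}a_{ij},\qquad Y_i=\zeta_i+HB_i.$$
Here $\zeta_i=e^{t_i}$ outside $S$ and $\zeta_i=Re^{t_i}$ on $S$. The number $H$ is $Je^\tau$ times the mean of $e^{t_j}$ over $S$.

**Lemma 3.** *Let $\kappa$ be bounded. Whp $|S|=(1+o(1))m$, there are at most $2\log^2N$ spikes in $(\tau,1]$, all before $2\tau$, and*
$$x_i(t)=(1+o(\tau))\Big[Y_ie^{-t}+(R-1)r_i(t)+J\sum_ja_{ij}r_j(t-\tau)\Big]\tag{9}$$
*uniformly in $i$ and $t\ge2\tau$.*

*Proof.* We have $N^{1/2}\le m=o(N)$, which gives the size of $S$. Put $u_1=\tau\log^2N/m$. Whp, for all $u\in[u_1,\tau]$, every oscillator has at least $cmu/\tau$ inputs $j$ with $t_j<u$. Hence $x_i((\tau+u)-)\ge e^{-u}(1+cJmu/\tau)>1$, and $x_i\ge cJm$ on $[2\tau,1]$. So only oscillators with $t_j\in(\tau,\tau+u_1]$ can fire in $(\tau,1]$, and they do so by time $\tau+u_1$. Whp there are at most $2\log^2N$ of them.

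By Hoeffding's inequality, replacing each $e^{t_j}$ in $\sum_{j\in S}a_{ij}e^{t_j}$ by the mean changes the sum by $O(\tau\sqrt{m\log N})=o(\tau)B_i$. Since $g/k_i=J(1+o(\tau))$, (9) follows from (6). ∎

*Proof that the network synchronizes above $\kappa_-$ in Theorem 2(c).* By passing to subsequences and using (a), we may assume that $\kappa$ has a finite limit larger than $\kappa_-$. Then $Jm\tau\to\infty$. At the quiet time $3\tau$, (9) gives $e^{\theta_i}=HB_i(1+o(\tau))$. Thus, for a common $\bar\theta$,
$$\theta_i=\bar\theta+\frac{\tau z_i}{\kappa}+o(\tau),\qquad z_i=\frac{B_i-p|S|}{\sqrt{2p(1-p)|S|\log N}}.\tag{10}$$
Whp $\max|z_i|\le1+o(1)$.

Fix $\kappa'$ with $\kappa_-<\kappa'<\min(\lim\kappa,1)$. Every $i$ with $z_i\le-(1-\kappa')$ is due before $\min_j\theta_j+\tau$, and therefore fires. The rows are independent, so whp there are $N^{1-(1-\kappa')^2+o(1)}$ such oscillators. This is at least $N^c\tau^{-2}$, because $1-(1-\kappa')^2>2\alpha$.

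All due times lie within $O(\tau)$ of each other. An oscillator that receives a pulse cannot fire for a time $J/3\gg\tau$. Hence no spike occurs in $(\max\theta_i,t']$, where $t'=\max\theta_i+\tau$. The time $t'$ is quiet, the spikes so far occupy $O(1)$ bins, and $A(t')\ge N^c\tau^{-2}/2$. By Lemma 2,
$$x_i(t')=O(1)+pJe^\tau A(t')(1+o(\tau)).$$
Since $JA(t')\tau\to\infty$, the due times now differ by $o(\tau)$, and Lemma 1 applies. ∎

It remains to prove (b). We isolate what is needed from Lemma 3, because the same setting will arise in switching. Let $m$ satisfy $Jm\ge cN^\mu$, and let the corresponding $\kappa$ satisfy $\limsup\kappa<\kappa_-$. Fix a set $S$ of $(1+o(1))m$ oscillators and a number $H=(1+o(1))J$. Let the $\zeta_i\in[0,R^2]$ be independent of each other and of the graph, identically distributed outside $S$, and never smaller inside $S$ than outside.

Call an orbit *seeded* if it has at most $2\log^2N$ spikes in $(\tau,1]$ and satisfies (9) for $t\ge1$. The $o(\cdot)$ terms here stand for fixed sequences. Conditionally on the first volley, Lemma 3 says that our orbit is seeded whp.

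**Proposition.** *For each $\eta>0$, whp every seeded orbit satisfies $\sum_jr_j(t)\le N^\eta/J$ for all $t\ge\log^3N$.*

We will show that whp the graph admits no short spike pattern in which high activity sustains itself. This is a property of the graph and the $\zeta_i$, so it can be applied arbitrarily often.

Fix $\kappa_0$ with $\limsup\kappa<\kappa_0<\kappa_-$, and put $\chi_0=1-(1-\kappa_0)^2<\chi$. Choose $0<\gamma<\min(\mu,\chi-\chi_0,\eta)/4$, and set
$$L=2\log N,\qquad b=\frac{N^\gamma}J,\qquad M=\frac{N^{-\gamma}}{\tau^2},\qquad n=\big\lceil N^\gamma\max(1,\tau/J)^2\big\rceil.$$
By (7), $bL^2=o(M)$ and $Jn=o(1)$. Until the Proposition is proved, "spike" means a spike after time $\tau$.

We will approximate the $x_i$ by variables
$$Z_i=\lambda Y_i+\sum_ja_{ij}c_j+e_i$$
with deterministic $\lambda,c_j,e_i\ge0$. These variables are independent. Call $i$ *generic* if $i\notin S$ and $c_i=e_i=0$. All generic $Z_i$ have the law of one variable $Z$, and for every $i$
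$$\mathbb P(Z_i\le y)\le\mathbb P(Z\le y)/(1-p).\tag{11}$$
Indeed, for generic $k\ne i$, conditioning on $a_{ki}=0$ makes $Z_k$ stochastically no larger than $Z_i$.

The next estimate compares a narrow window with the tail below it. It is a tail version of the Sperner-type argument of Erdős [8].

**Lemma 4.** *Let $X=X_0+\sum_{j=1}^qc_j\xi_j$, where $q\ge\log^2N$ and all $c_j\ge\omega>0$. Suppose that the $\xi_j$ are Bernoulli variables of mean $p$, independent of each other and of $X_0$. Then for every $y$,*
$$\mathbb P(X\le y+\omega)\le\big(1+C\sqrt{\log N/q}\,\big)\,\mathbb P(X\le y)+N^{-8}.$$

*Proof.* Put $B=\sum\xi_j$. Deleting a random element from a uniform $k$-subset gives a uniform $(k-1)$-subset and lowers $X$ by at least $\omega$. Hence $\mathbb P(X\le y+\omega\mid B=k)\le\mathbb P(X\le y\mid B=k-1)$. For $k\ge pq-2\sqrt{q\log N}$, the ratio $\mathbb P(B=k)/\mathbb P(B=k-1)$ is at most $1+C\sqrt{\log N/q}$. The smaller $k$ have total probability at most $N^{-8}$. Now sum over $k$. ∎

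Because inhibition is strong, high activity can only come in a few short bursts.

**Lemma 5.** *Whp, for every seeded orbit and every time interval of length $O(L)$, all but $O(bL)$ of the spikes in that interval lie in $O(1)$ closed intervals of length $\tau$.*

*Proof.* Let $q=\lceil C\log N\rceil$ with $C$ large. By a union bound, whp every $q\times q$ submatrix of $(a_{ij})$ has at least $3pq^2/4$ ones. So for any $q$ rows, fewer than $q$ columns have fewer than $3pq/4$ ones in those rows. Suppose that $\sum_jr_j(u)\ge b$. Summing over any $q$ rows, and using $r_j\le I$ and $b\gg q$, we find that fewer than $q$ rows have $\sum_ja_{ij}r_j(u)<pb/2$.

Put $\ell=(\gamma/2)\log N$. By (9), all other oscillators have $x_i\ge cN^{\gamma/2}$ on $[u+\tau,u+\ell]$. So $(u+\tau,u+\ell]$ contains $O(L^2)$ spikes.

Let $u_1$ be the first time in the closure of the given interval with $\sum r_j\ge b$. Let $u_{k+1}$ be the first such time from $u_k+\ell$ on. There are $O(1)$ of these times. Outside the intervals $[u_k,u_k+\ell]$ we have $\sum r_j<b$, which allows $O(b)$ spikes there per unit time. The intervals $[u_k,u_k+\tau]$ are the required ones. ∎

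The central estimate applies once the first volley has decayed or has been followed by enough new spikes. Precisely, we require that
$$pmJe^{-t}\le\tfrac12,\quad\text{or}\quad r_j(t-\tau)\ge e^{-2}\text{ for at least }n/2\text{ oscillators }j.\tag{12}$$

**Lemma 6.** *Put $\rho=1-\gamma/10$ and fix an integer $W$. Whp the following holds for every seeded orbit and every $t_0\ge1$ such that (12) holds for all $t\ge t_0$. Order the spikes chronologically, breaking ties by index. List all spikes in $(t_0-L,t_0]$, followed by any initial segment of those in $(t_0,t_0+WL]$. Let $D$ count the distinct oscillators in the list, and $D'$ those in its second part. If $D\le M$, then*
$$D'\le\rho D+bL^2.$$

*Proof.* Suppose that a list violates the inequality, so that $D\ge bL^2$. Divide time into bins $(t_0+k\tau,t_0+(k+1)\tau]$. By Lemma 5, all but $O(bL)$ listed spikes lie in $O(1)$ bins, which we call *heavy*. The set $\mathcal F$ of oscillators with a listed spike in a heavy bin after $t_0$ has $|\mathcal F|\ge\rho D$.

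The *record* of the list consists of the heavy bins, the oscillator and bin of each listed spike, and a number $\lambda_0$. We take $\lambda_0=e^{-\tau\lfloor t_0/\tau\rfloor}$ if $t_0\le L$, and $\lambda_0=0$ otherwise. For given $D$ there are:

- $N^{O(1)}$ choices for $\lambda_0$ and the heavy bins;
- at most $(eN/D)^D$ choices for the set of oscillators;
- $C^D$ choices for their spikes in heavy bins;
- $N^{O(bL)}\le C^D$ choices for the remaining spikes.

So there are at most $(CN/D)^D$ records.

Let $v\ge t_0$ be the left end of a heavy bin that contains a listed spike. All spikes in $(t_0-L,v]$ are listed. Define $\hat r_j$ from the listed spikes, each moved to the right end of its bin. Define $Z_i(v)$ by
$$\lambda=\lambda_0e^{t_0-v},\qquad c_j=J\hat r_j(v-\tau),\qquad e_i=(R-1)\hat r_i(v).$$
These coefficients depend only on the record. Since $v$ and $v-\tau$ are ends of bins, moving the spikes changes their weights by a factor at most $e^\tau$. The omitted terms contribute $O(Ne^{-L})=O(\tau)$. By (9), $x_i(v)=(1+O(\tau))Z_i(v)+O(\tau)$.

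Every oscillator has $x_i(v)>1$, and one that fires in the bin has $x_i(v)\le e^\tau$. Hence, for a constant $C_1$,
$$Z_i(v)>1-C_1\tau\ \text{ for all }i,\qquad Z_i(v)\le1+C_1\tau\ \text{ if }i\text{ fires in }(v,v+\tau].\tag{13}$$
We now fix a record that can arise in this way and bound the probability of (13). Put $Q(v)=\mathbb P(Z(v)\le1-C_1\tau)$.

Suppose first that $Q(v)\ge4D\log N/N$ for some $v$. At least $N/2$ oscillators are generic, so the first condition in (13) has probability at most $N^{-2D}$.

Suppose instead that $Q(v)<4D\log N/N$ for every $v$. We claim that for each $v$ there are $q\ge N^c$ coefficients $c_j\ge\omega$, with $\omega$ such that
$$(1+\tau/\omega)\sqrt{\log N/q}\le CN^{-\gamma/2}\log^2N.\tag{14}$$
Under the second alternative in (12), take $q=\lceil n/2\rceil$ and $\omega=J/10$. Under the first, the term $\lambda Y_i$ has mean at most $0.6$. Since $Q(v)=o(1)$, we have $\mathbb EZ(v)\ge1-o(1)$, and so $\sum c_j\ge0.3$. At most $D$ coefficients are nonzero, each is $O(J)$, and those below $0.1/D$ contribute at most $0.1$. Some dyadic range $[\omega,2\omega]$ therefore contains $q$ coefficients with $q\omega\ge c/\log N$. Then $c/(J\log N)\le q\le M$, which gives (14).

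Apply Lemma 4 to $Z_i(v)$ a total of $\lceil2C_1\tau/\omega\rceil\le N$ times, omitting the coordinate $j=i$ if necessary. With (11) and (14), this gives
$$\mathbb P\big(1-C_1\tau<Z_i(v)\le1+C_1\tau\big)\le CN^{-\gamma/2}\log^2N\;Q(v)+N^{-6}\le N^{-\gamma/3}\frac DN.$$
Use one bin for each $i\in\mathcal F$. By independence, (13) has probability at most $(N^{-\gamma/3}D/N)^{\rho D}$.

Summing over the records of both kinds, we obtain for each $D$ at most
$$N^{-D}+\big(CN^{1-\rho-\gamma\rho/3}\big)^D\le N^{-D}+\big(CN^{-\gamma/5}\big)^D.$$
The sum over $D\ge bL^2$ tends to zero. ∎

The threshold $\kappa_-$ enters only in the next step, which bounds the second volley.

**Lemma 7.** *Whp every seeded orbit has a time $t_0\in[1,L]$ such that (12) holds for all $t\ge t_0$, and only $o(M)$ oscillators fire in $(\tau,t_0]$.*

*Proof.* Whp $Y_i=(1+o(1))pmJ$ for all $i$. Let $u$ be the time at which the $n$th distinct oscillator fires. Then $u>1$. Until $u$, an oscillator that has not yet fired has $x_i(t)=(1+o(1))pmJe^{-t}+O(Jn)$ for $t\ge1$. Hence $u$ is finite, and every first spike in $(1,u]$ occurs at time $\log(pmJ)+o(1)$. Put $t_0=u+\tau$. The second alternative in (12) holds on $[t_0,u+1]$, and the first holds afterwards.

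Record the fewer than $n$ oscillators that fire before $u$. Record also $u$ and the values $r_j((u-\tau)-)$ of these oscillators, rounded to multiples of $N^{-2}$. There are $N^{O(n)}$ records. Each defines variables $Z_i$, with $\lambda=e^{-u}$, $c_j=Jr_j((u-\tau)-)$ and $e_i=0$, using the rounded values. For a fixed $\tau'=o(\tau)$, every unrecorded $i$ has $Z_i>1-\tau'$. Those that fire in $[u,t_0]$ also have $Z_i\le1+\tau+\tau'$.

Fix a record and put $Q=\mathbb P(Z\le1-\tau')$. If $Q\ge n\log^2N/N$, the first requirement has probability at most $e^{-n\log^2N/2}$. So whp no such record occurs.

Otherwise write $Z$ as $\omega B$ plus an independent term, where $B$ counts the inputs from unrecorded members of $S$. Then $\omega=\lambda H=(1+o(1))/(pm)$. Since $n=o(m)$, the variance of $B$ is $\sigma^2=(1+o(1))p(1-p)m$. By (3), the integer $d=\lceil\kappa_0\sigma\sqrt{2\log N}\rceil$ satisfies $d\omega\ge\tau+2\tau'$.

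Let $k_0=\lceil\mathbb EB-(1-\kappa_0)\sigma\sqrt{2\log N}\rceil$. The ratio $\mathbb P(B=k)/\mathbb P(B=k-d)$ decreases in $k$. By the de Moivre–Laplace estimate it is at most $CN^{\chi_0}$ at $k=k_0$, and $\mathbb P(B<k_0)\le CN^{\chi_0-1}$. Shifting $B$ by $d$ therefore gives
$$\mathbb P(Z\le1+\tau+\tau')\le CN^{\chi_0}(Q+1/N).$$
By (11), the expected number of $i$ with $Z_i\le1+\tau+\tau'$ is $O(N^{\chi_0}n\log^2N)$. By Chernoff's inequality, this number exceeds $N^{\chi_0+\gamma}n$ with probability at most $e^{-N^\gamma n}$, which can be summed over all records.

So at most $2N^{\chi_0+\gamma}n$ oscillators fire by $t_0$. This is $o(M)$, because $M/n=N^{\chi-2\gamma+o(1)}$. ∎

*Proof of the Proposition.* Choose $W$ with $\rho^W\le(1-\rho)/2$, and take $t_0$ from Lemma 7. Let $d=o(M)$ count the oscillators that fire in $(t_0-L,t_0]$.

Extend the list of Lemma 6 one spike at a time. As long as $D\le M$, we have $D\le d+D'\le d+\rho D+bL^2$, so that
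$$D\le\frac{d+bL^2}{1-\rho}=o(M).\tag{15}$$
Each spike raises $D$ by at most one. Hence $D$ never reaches $M$, and (15) holds up to time $t_0+WL$.

Let $E_k$ count the oscillators that fire in $(t_0+(k-1)L,\,t_0+WL]$. Lemma 6 at time $t_0+kL$ gives $E_{k+1}\le\rho E_k+bL^2$ for $0\le k<W$. With (15) for $E_0$, we obtain
$$E_W\le d/2+CbL^2.$$
But $E_W$ is the value of $d$ at the starting time $t_0+WL$, so the argument repeats indefinitely.

After $O(\log N)$ rounds, $d=O(bL^2)$. From then on, by (15), only $O(bL^2)$ oscillators fire in any interval of length $L$. Thus $\sum r_j\le O(bL^2)+NIe^{-L}\le N^\eta/J$. ∎

*Proof of Theorem 2(b).* For $t\ge\log^3N$, the first volley contributes $o(1)$ to $A(t)$. The Proposition, with a smaller $\eta$, gives the upper bound in (4). In particular $A=o(N)$ at all late times, which excludes synchronization.

It follows also that $s_i(t+\tau)=o(1)$ for all but $o(N)$ oscillators. Sum the inequality $x_i(t+\tau)>1$ over these, using (6) and the row and column sums. This gives $gA(t)\ge(1-o(1))N$, which is the lower bound. ∎

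We finally ask how synchrony can be switched back on. The mechanism proposed in [3] sends two strong excitatory pulses to every oscillator. In the present regime, one pulse to a vanishing fraction of the network is enough.

**Theorem 3.** *Assume the hypotheses of Theorem 2(b), and let $\beta>1-\alpha$. At a time $t_*\ge1+\log^3N$, force a set of $m\ge\tau^{-2}$ oscillators to fire, chosen independently of the graph and the initial phases. Define $\kappa$ from this $m$ as in (3). If $\liminf\kappa>2$, the network synchronizes whp. If $\limsup\kappa<1-\sqrt{1-2\alpha}$, whp it never does.*

*Proof.* Shift $t_*$ to $0$, call the set $S$, and use (4) with $\eta<\mu$. Just before the stimulus, all $x_i$ are $O(N^\eta)$. The unforced spikes in $(-\tau,\tau]$ also occur in the unstimulated orbit, so there are $O(N^\eta/J)$ of them. Whp the forced pulses prevent all spikes in $(\tau,1]$.

Since $Jm\ge N^\mu/\tau$, the earlier state and the unforced spikes contribute a relative error $o(\tau)$. Hence (9) holds for $t\ge2\tau$, with $\zeta_i=0$ and $H=Je^\tau$. Below the threshold the orbit is seeded, and the Proposition applies. If $\liminf\kappa>2$, then (10) at the quiet time $2\tau$ bounds the spread of the due times by $(2/\kappa+o(1))\tau<\tau$, and Lemma 1 applies. ∎

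The critical group thus has of order $\tau^{-2}\log N=N^{2\alpha+o(1)}$ members.

Earlier work on these networks has treated synchronization by delayed inhibition under global coupling [9], the stability of individual orbits [3, 6, 7], and the length of irregular transients in simulations [7, 10]. The balanced state has been analyzed by mean-field theory [4, 5] and, for stochastic neurons, in a rigorous large-network limit [11]. Exact basin volumes have recently been computed for globally coupled excitatory oscillators without delay [12]. The closest precedent for Theorem 1 is due to Nishimura and Friedman [13]. They proved synchronization from random phases at logarithmic in-degree, for response curves that delay early phases and advance late ones. We follow their strategy of entering a local basin in one step, but here the coupling is purely inhibitory and single pulses may be arbitrarily weak. We know of no earlier derivation of the threshold (5) or of its exponent.

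Several questions remain. We have bounded the rate of the desynchronized state for all time, but have not proved that its individual spike trains are irregular. Theorems 2 and 3 are asymptotic and assume a fixed connection probability. The exact constant is open for $\beta\le1-\alpha$ and in Theorem 3. Within this setting, the results show that a global question about a finite deterministic network, namely which of its coexisting states it selects, can be answered by counting the short spike patterns that its connectivity admits.

**References**

[1] D. A. Wiley, S. H. Strogatz, and M. Girvan, Chaos **16**, 015103 (2006).

[2] R. E. Mirollo and S. H. Strogatz, SIAM J. Appl. Math. **50**, 1645 (1990).

[3] M. Timme, F. Wolf, and T. Geisel, Phys. Rev. Lett. **89**, 258701 (2002).

[4] C. van Vreeswijk and H. Sompolinsky, Science **274**, 1724 (1996).

[5] N. Brunel and V. Hakim, Neural Comput. **11**, 1621 (1999).

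[6] M. Timme and F. Wolf, Nonlinearity **21**, 1579 (2008).

[7] S. Jahnke, R.-M. Memmesheimer, and M. Timme, Phys. Rev. Lett. **100**, 048102 (2008).

[8] P. Erdős, Bull. Amer. Math. Soc. **51**, 898 (1945).

[9] U. Ernst, K. Pawelzik, and T. Geisel, Phys. Rev. Lett. **74**, 1570 (1995).

[10] R. Zillmer, R. Livi, A. Politi, and A. Torcini, Phys. Rev. E **74**, 036203 (2006).

[11] J. MacLaurin and P. Vilanova, arXiv:2412.17273.

[12] K. P. O'Keeffe, arXiv:2609.01668.

[13] J. Nishimura and E. J. Friedman, Phys. Rev. Lett. **106**, 194101 (2011); arXiv:1204.3209.
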